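# Decentralized Online Influence Maximization with Many Seeds and Untrusted Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the choice of $k$ seeds in an unknown undirected network of $n$ nodes when activations cannot be observed and each node reports, perhaps falsely, whether it was activated. The benchmark OPT is the largest expected influence of $k$ honest nodes. We give a local update rule that reaches expected influence $(1-1/e)\mathrm{OPT}-\varepsilon n$ after $O(\varepsilon^{-4}\log n)$ cascades of at most $k$ seeds each, for every $k$. The guarantee survives any number of liars, provided that a liar learns nothing about the current seeds beyond its own activation. If up to $b$ further nodes collude and see everything, with $b$ known, the factor becomes $1-e^{-k/(k+b)}$. The rule also has sublinear approximate regret on arbitrary sequences of undirected graphs. We then show that collusion has a threshold at $b\asymp k$. Consider symmetric independent cascades in which all nodes but the colluders are honest, $\varepsilon$ is a small constant, and $n$ is at least a large constant times $k^3b$. Reaching $(1-1/e)\mathrm{OPT}-\varepsilon n$ takes $O(\log n)$ cascades if $b\le\varepsilon k/2$. If $b\ge5k$, then $b$ cascades are necessary and sufficient, up to logarithmic factors.**

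***Index Terms*—influence maximization, online learning, Byzantine nodes, percolation**

## I. Introduction

Influence maximization asks for $k$ seed nodes from which a product, a message or an infection spreads to as many nodes as possible [2]. When the network is unknown, the seeds must be learned from trial cascades. Most online algorithms assume that someone can watch these cascades. Often, however, only a node itself knows whether it was reached.

Bayiz and Topcu [1] showed that this private knowledge suffices to find one good seed in a symmetric network. The probability that a uniformly random seed activates a node is proportional to the influence of that node. Each node can therefore count its own activations, and the decision-maker selects the largest count. Their algorithm has regret $O(n^2T^{2/3})$ over $T$ iterations.

Two obstacles separate this idea from a decentralized solution of influence maximization. First, individual counts do not show how the influences of several seeds overlap. Second, the counts are unverified claims. One node that always claims to be active obtains the largest possible count, and a node that benefits from being a seed has a reason to do so.

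We overcome both obstacles with one device. The decision-maker tosses a secret coin that determines whether some uniformly random seeds are added to the current ones. Each node is scored by the correlation between its report and the coin. For an honest node, this correlation is proportional to a partial derivative of a concave surrogate for the influence of the whole seed set. A node that sees only its own activation can lower the correlation by lying, but cannot raise it. The resulting algorithm learns $k$ seeds from a number of cascades that does not depend on $k$ (Theorem 3 and Corollary 4).

Colluding nodes can infer the coin. The algorithm limits their share of the budget, which costs little while they are much fewer than the seeds. We prove that the problem changes once they outnumber the seeds by a constant factor: in large networks, the number of cascades needed becomes nearly linear in the number of colluders (Theorem 6). An auditing algorithm matches this bound up to logarithmic factors when all other nodes are honest (Theorem 8). Its analysis rests on a variance inequality that holds on every undirected network with independent edges (Lemma 7).

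Section II reviews earlier work, and Section III states the problem. Section IV presents the local rule and its guarantees. Section V determines the cost of collusion, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Kempe, Kleinberg and Tardos [2] proved that greedy selection is a $(1-1/e)$-approximation on known networks. Borgs et al. [3] introduced reverse reachable sets, and recent work removes the budget from the offline running time [4].

On an undirected network, a cascade from one uniformly random seed is a reverse reachable set. Eckles et al. [5] use such cascades to reach $(1-1/e)\mathrm{OPT}-\varepsilon n$, and a union bound over seed sets shows that $O(k\varepsilon^{-2}\log n)$ of them suffice. Carpentier and Valko [6] use random seeds to detect nodes of large one-step influence. These methods and [1] rely on truthful observations. Our algorithm tolerates false reports. It also removes the factor $k$ from the number of cascades by using up to $k$ seeds at once, without learning which seed activated which node.

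Other online algorithms observe edges [7] or time-stamped activations [8]. Their regret grows as $\sqrt T$, which is better than ours for long horizons, but their worst-case bounds are informative only after at least order $n$ iterations. Lugosi, Neu and Olkhovskaya [9] observe only the degree of the seed, in specific random graph models. Work on incentives, such as [10], [11], concerns agents who report their edges or edge probabilities. We know of no earlier guarantee for learning seeds from untrusted reports of activation.

We borrow several tools. Scoring a report by a correlation that lying cannot increase is an idea from peer prediction [12]. Concave surrogates obtained from independent rounding appear in [13], and finite differences are read as exact gradients of smoothed functions in [14]. Our update uses exponential weights [15] with capping [16]. Proposition 5 follows the usual argument for costly information in partial monitoring [17]. Lemma 7 uses the correlation inequalities of Harris [18] and of van den Berg, Häggström and Kahn [19].

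## III. Preliminaries and Problem Statement

### A. Network Model

Let $V$ be a set of $n\ge2$ nodes. An independent cascade with symmetric influence probabilities tries each pair of nodes at most once. Its final active set can therefore be generated by keeping each undirected edge independently and taking the components that contain a seed. Our first algorithm needs only the last part of this description.

**Assumption 1.** *Iteration $t$ has an undirected graph $G_t$ on $V$. It may depend on the past, but it is fixed before the decision-maker randomizes in that iteration. The active nodes are the components of $G_t$ that meet the seed set.*

**Assumption 2.** *Assumption 1 holds, and each $G_t$ is a fresh sample from one fixed distribution with independent edges.*

Assumption 2 is the setting of [1]. We write $\mathcal I_t(S)$ for the number of nodes that $S$ activates in $G_t$. Under Assumption 2, its expectation is $\mathcal I(S)$.

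### B. Problem Formulation

In iteration $t$, the decision-maker activates a set $S_t$ of at most $k$ nodes, possibly empty. Let $L_t(i)$ indicate that node $i$ becomes active. The only feedback is a report $\hat L_t(i)\in\{0,1\}$ from each node. Every node has one of three fixed, unknown types.

- An *honest* node reports $L_t(i)$.
- A *lone liar* reports $\psi_{t,i}(L_t(i))$ for some map $\psi_{t,i}:\{0,1\}\to\{0,1\}$. An adversary chooses these maps knowing the entire past and $G_t$, before the decision-maker randomizes. Thus a lone liar is not told the current seeds, even if it is one.
- A *colluder* reports arbitrarily, after seeing everything that happened in the iteration.

The number of lone liars is unrestricted. The set $B$ of colluders has size at most a known bound $b$, where $k+b\le n$.

An influential liar can imitate an isolated node until it happens to be seeded. We therefore compare against honest seeds, although influence counts all nodes. Under Assumption 2, OPT is the maximum of $\mathcal I(S)$ over sets $S$ of at most $k$ honest nodes. For any such set, define

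$$R(S)=\sum_{t=1}^T\big[\alpha\,\mathcal I_t(S)-\mathcal I_t(S_t)\big],\qquad \alpha=1-\Big(1-\frac1{k+b}\Big)^k\ge1-e^{-k/(k+b)}.\tag{1}$$

When $k=1$ and $b=0$, we have $\alpha=1$, and this is ordinary regret.

**Problem 1.** *Using only the reports, keep $\mathbb E[R(S)]$ small for every honest $S$ with $|S|\le k$. Under Assumption 2, determine how many cascades are needed to output a set $\hat S$ of at most $k$ nodes with*

$$\mathbb E[\mathcal I(\hat S)]\ge(1-1/e)\mathrm{OPT}-\varepsilon n.\tag{2}$$

A *weight vector* is a nonnegative vector $x$ on $V$ with sum at most one. A draw from $x$ returns node $i$ with probability $x_i$, and returns nothing with the remaining probability. Throughout, $\varepsilon\in(0,1]$ and $0^0=1$.

| Notation | Definition |
|---|---|
| $x(C)$ | $\sum_{i\in C}x_i$ |
| $u(C)$, $z_C$ | $\lvert C\rvert/n$ and $1-u(C)$ |
| $C_i$ | The component of node $i$ |
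| $\mathrm{Draw}(x,\ell,j)$ | The set formed by $\ell$ draws from $x$ and $j$ uniform draws from $V$, all independent |
| $\Lambda$ | $\ln(en)$ |

TABLE I: Notation used in the analysis.

## IV. Decentralized Influence Maximization

Algorithm 1 keeps one weight for each node.

**Algorithm 1** Local updates with a secret coin

> **Input** Integers $d,q\ge0$ with $\ell:=k-(q+1)d\ge1$, and $\gamma,\eta\in(0,1]$.
>
> **Initialize** $\lambda=1/(k+b)$ and $X_{1,i}=1/n$ for all $i$.
>
> **For** $t=1,\dots,T$:
>
> 1. Secretly draw $\xi_t=-1,0,1$ with probabilities $\gamma/2,\ 1-\gamma,\ \gamma/2$.
> 2. If $\xi_t=0$, seed $\mathrm{Draw}(X_t,\ell,qd+d)$.
> 3. If $\xi_t=-1$, seed $\mathrm{Draw}(X_t,\ell-1,qd)$.
> 4. If $\xi_t=1$, seed $\mathrm{Draw}(X_t,\ell-1,qd+d+1)$.
> 5. After the reports are made, announce $\xi_t$ and set
> $$X_{t+1,i}=\min\{\lambda,\ X_{t,i}\exp(\eta\xi_t\hat L_t(i)-\nu_t)\},$$
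> where $\nu_t\ge0$ is the least number for which $X_{t+1}(V)\le1$.

Every iteration uses at most $k$ seeds. The update of a node depends only on its own report and on two broadcast numbers. Trusted nodes can store their own weights, and the decision-maker then needs only sums and weighted samples in place of the maximum used in [1]. With untrusted nodes, the reports must be recorded before $\xi_t$ is announced, and the weights are computed from this record. This costs one bit per node per iteration. No activation is ever verified.

**Definition 1.** *For a component $C$ of $G_t$, let*

$$w_C=\frac{z_C^{qd}(1-z_C^{d+1})}{d+1}=\frac{u(C)}{d+1}\sum_{j=0}^d z_C^{qd+j}.$$

*The surrogate influence of a weight vector $x$ is $\Phi_t(x)=1-\sum_Cw_C(1-x(C))^\ell$.*

The function $\Phi_t$ is concave and nondecreasing. Let $\mathbb E_t$ denote expectation given the past, $G_t$ and the maps $\psi_{t,i}$. Lemma 1 shows that honest reports measure the gradient of $\Phi_t$ and that lone liars cannot overstate it.

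**Lemma 1.** *Suppose Assumption 1 holds, and let $\kappa=\gamma(d+1)/(2\ell)$. For every $i\notin B$,*

$$\mathbb E_t[\xi_t\hat L_t(i)]\le\kappa\,\partial_i\Phi_t(X_t),$$

*with equality if $i$ is honest.*

*Proof.* Node $i$ is inactive exactly when every draw misses $C=C_i$. Hence

$$\mathbb E_t[\xi_tL_t(i)]=\frac\gamma2(1-X_t(C))^{\ell-1}z_C^{qd}(1-z_C^{d+1})=\kappa\,\partial_i\Phi_t(X_t)\ge0.$$

A lone liar reports $\psi(0)+(\psi(1)-\psi(0))L_t(i)$. Since $\mathbb E_t[\xi_t]=0$, its expected score is the displayed quantity multiplied by $\psi(1)-\psi(0)\le1$. □

**Lemma 2.** *Suppose Assumption 1 holds, and let $x$ be a weight vector.*

*(a) If $x_i\ge\lambda'$ on $S$, where $\lambda'\in(0,1]$, then*

$$\Phi_t(x)\ge\big(1-(1-\lambda')^k\big)\frac{\mathcal I_t(S)}n-\frac{k-\ell}k.$$

*(b) The set $\mathrm{Draw}(x,\ell,qd+d)$ has expected influence at least $n\Phi_t(x)$ in $G_t$.*

*(c) If $\gamma\le1/2$, then $\mathbb E_t[\mathcal I_t(S_t)]/n\ge\Phi_t(X_t)-\gamma/\ell-9^{-q}$.*

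*Proof.* Write $\Phi_t(x)=\sum_C[u(C)-w_C(1-x(C))^\ell]$. Every term is nonnegative because $w_C\le u(C)$. A component that meets $S$ contributes at least

$$u(C)\big(1-(1-\lambda')^\ell\big)\ge u(C)\frac\ell k\big(1-(1-\lambda')^k\big).$$

This proves (a). Part (b) follows from $u(C)z_C^{qd+d}\le w_C$.

For (c), fix $C$ and put $a=X_t(C)$ and $y=z_C^{d/2}$. Since $(1-a)^{\ell-1}-(1-a)^\ell\le1/\ell$, the probability that $S_t$ misses $C$ is at most

$$\frac\gamma\ell+(1-a)^\ell y^{2q}\Big[\frac\gamma2+\Big(1-\frac\gamma2\Big)y^2\Big].$$

The bracket equals $y+(1-y)\big(\gamma/2-(1-\gamma/2)y\big)$. The second summand is at most one, and it is positive only if $y<1/3$. The probability is therefore at most $\gamma/\ell+9^{-q}+(1-a)^\ell y^{2q+1}$. The arithmetic-geometric mean inequality gives $u(C)y^{2q+1}\le w_C$. Multiplying by $u(C)$ and summing over $C$ proves (c). □

**Theorem 3.** *Suppose Assumption 1 holds, with any number of lone liars and at most $b$ colluders. For $T\ge2$, the parameters of Algorithm 1 can be chosen so that every set $S$ of at most $k$ honest nodes satisfies*

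$$\mathbb E[R(S)]=O\big(nT^{3/4}(\log n)^{1/4}(\log T)^{1/2}\big).$$

*If $T\ge k^4\Lambda$, they can be chosen so that $\mathbb E[R(S)]\le8n(k\Lambda)^{1/3}T^{2/3}$. The implied constant is absolute.*

*Proof.* Let $V'=V\setminus B$ and $x^*=\lambda\mathbf 1_S$. We measure progress only outside $B$, using

$$\mathrm{KL}(x,y)=\sum_{i\in V'}\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big)\ge0.$$

Put $y_i=X_{t,i}\exp(\eta\xi_t\hat L_t(i))$. Then $\ln(y_i/X_{t+1,i})\ge\nu_t$, with equality unless $X_{t+1,i}=\lambda\ge x_i^*$. Consequently,

$$\begin{aligned}\mathrm{KL}(x^*,y)-\mathrm{KL}(x^*,X_{t+1})&=\mathrm{KL}(X_{t+1},y)+\sum_{i\in V'}(X_{t+1,i}-x_i^*)\ln\frac{y_i}{X_{t+1,i}}\\&\ge\nu_t\big(X_{t+1}(V')-k\lambda\big)\ge0.\end{aligned}$$

For the last step, $\nu_t>0$ forces $X_{t+1}(V)=1$, and then $X_{t+1}(V')\ge1-b\lambda=k\lambda$.

Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\mathrm{KL}(x^*,y)-\mathrm{KL}(x^*,X_t)\le\eta\sum_{i\in V'}\xi_t\hat L_t(i)(X_{t,i}-x_i^*)+\eta^2\xi_t^2.$$

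The vector $x^*$ vanishes on lone liars and colluders. Concavity, monotonicity and Lemma 1 thus give

$$\kappa\big(\Phi_t(x^*)-\Phi_t(X_t)\big)\le\sum_{i\in V'}\mathbb E_t[\xi_t\hat L_t(i)](x_i^*-X_{t,i}).$$

Sum over $t$, use $\mathrm{KL}(x^*,X_1)\le\Lambda$, and take $\eta=\sqrt{\Lambda/(\gamma T)}$. Whenever this is at most one,

$$\sum_{t=1}^T\mathbb E[\Phi_t(x^*)-\Phi_t(X_t)]\le\frac{\Lambda/\eta+\eta\gamma T}{\kappa}=\frac{4\ell}{d+1}\sqrt{\frac{T\Lambda}\gamma}.\tag{3}$$

With $q=\lceil\log_9T\rceil$ and $\gamma\le1/2$, Lemma 2 yields

$$\frac{\mathbb E[R(S)]}n\le\frac{(q+1)d}kT+\frac\gamma\ell T+1+\frac{4\ell}{d+1}\sqrt{\frac{T\Lambda}\gamma}.\tag{4}$$

We may assume $T\ge3\Lambda$, since otherwise $R(S)\le nT$ proves both claims. Both choices below then have $\eta\le1$.

If $T\ge k^4\Lambda$, take $d=0$ and $\gamma=\frac12(k^4\Lambda/T)^{1/3}$. Then (4) is at most $8(k\Lambda)^{1/3}T^{2/3}\le8\Lambda^{1/4}T^{3/4}$.

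Otherwise put $\theta=\sqrt{q+1}\,(\Lambda/T)^{1/4}>1/k$. If $\theta>1/2$, then $R(S)\le2n\theta T$. If $\theta\le1/2$, take $\gamma=1/2$ and $d=\lfloor\theta k/(q+1)\rfloor$. Then $\ell\ge k/2$ and $\ell/(d+1)\le(q+1)/\theta$, so (4) is at most $9\theta T$. □

**Corollary 4.** *Suppose Assumption 2 holds, with any number of lone liars and at most $b$ colluders. After $\lceil256\,\varepsilon^{-4}\ln(en)\rceil$ cascades, Algorithm 1 yields a set $\hat S$ of at most $k$ nodes with*

$$\mathbb E[\mathcal I(\hat S)]\ge\alpha\,\mathrm{OPT}-\varepsilon n.$$

*Proof.* Take $\gamma=1$, $q=0$ and $d=\lfloor\varepsilon k/2\rfloor$. Output $\mathrm{Draw}(X_t,\ell,d)$ for a uniformly random iteration $t$. Since $\ell/(d+1)\le2/\varepsilon$, the right side of (3) is at most $\varepsilon T/2$. Also $(k-\ell)/k\le\varepsilon/2$. Apply Lemma 2(a) and (b), noting that $G_t$ is independent of $X_t$. □

For one seed and no colluders, Theorem 3 gives regret $O(n(\log n)^{1/3}T^{2/3})$. When lone liars are allowed, the exponent $2/3$ obtained in [1] cannot be improved.

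**Proposition 5.** *Let $k=1$ and $b=0$, and let $n\ge6$ be even. Every algorithm has expected regret at least $(n-4)T^{2/3}/64$ on some instance with lone liars that satisfies Assumption 2.*

*Proof.* Take two disjoint stars with $s=n/2-1$ leaves each. The centers are honest, and the leaves always report zero. The first star has edge probability $1/2$. The second has probability $1/2+\Delta$ or $1/2-\Delta$, where $\Delta=T^{-1/3}/8$. Seeding a leaf costs at least $3(s-1)/16$, and every action other than the better center costs at least $(s-1)\Delta$.

Only iterations that seed a leaf are informative, and each contributes relative entropy at most $64\Delta^2/3$. If their expected number in the first instance is at least $T^{2/3}$, we are done. Otherwise Pinsker's inequality bounds the total variation distance between the two transcripts by $1/2$. The two regrets then sum to at least $(s-1)\Delta T/2$. □

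## V. The Cost of Collusion

For $b$ much larger than $k$, the factor $\alpha$ is close to $k/b$. The next theorem shows that no fast algorithm does substantially better, even if it reads all reports and has unlimited computation.

**Theorem 6.** *For every $\varepsilon$ there are $c_1,c_2>0$ with the following property. Let $b\ge5k$, $n\ge c_2k^3b$ and $D=\lfloor b/k\rfloor-3$. Consider any algorithm that runs at most $c_1b/\ln(2k+2)$ cascades and outputs a set $\hat S$ of at most $k$ nodes. There is an instance satisfying Assumption 2, with at most $b$ colluders and all other nodes honest, on which*

$$\mathrm{OPT}\ge\frac{\varepsilon^2n}{3200},\qquad\mathbb E[\mathcal I(\hat S)]\le\Big(\frac1D+\varepsilon\Big)\mathrm{OPT}.$$

The proof is in Appendix A. The colluders imitate $k$ influential nodes so that all reports of an iteration reveal only one integer. They also have a little real influence, which adds noise to that integer and prevents efficient testing of many suspects at once.

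To match this bound, we audit nodes by correlating their selection with the size of the cascade. A seed typically contributes a fraction of order $1/k$, so the cost of the audit depends on how much that size fluctuates. Random seeds control the fluctuations on every symmetric network, including those near criticality.

**Lemma 7.** *Suppose Assumption 2 holds. Let $x$ be any weight vector, possibly zero, and let $\ell\ge j\ge1$. The fraction $Y$ of nodes activated by $\mathrm{Draw}(x,\ell,j)$ satisfies $\operatorname{Var}(Y)\le10/j$.*

The proof is in Appendix B. Algorithm 2 uses the parameters

$$q=1,\quad d=\lfloor\varepsilon k/8\rfloor,\quad\ell=k-2d,\quad\Gamma=\frac8\varepsilon,\quad\mu=\frac{\varepsilon}{8\Gamma(k+b)},\quad P=\big\lceil(16\Gamma/\varepsilon)^2\ln n\big\rceil.$$

It believes nodes of weight below $\mu$ and audits the others. The numbers of repetitions are given in Appendix C.

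**Algorithm 2** Local updates with audits

> **Initialize** $x$ to the uniform distribution on $V$.
>
> **For** each of $P$ phases:
>
> 1. Repeatedly seed $\mathrm{Draw}(x,\ell-1,2d+1)$ and $\mathrm{Draw}(x,\ell-1,d)$. For $x_i<\mu$, let $\hat g_i$ be $\ell/(d+1)$ times the difference between the two mean reports of $i$.
> 2. Repeat the following trial. Choose $j$ uniformly from $\{d,\dots,2d\}$. Seed $\mathrm{Draw}(x,\ell,j)$ and then, independently, $\mathrm{Draw}(x,\ell-1,j)$. Let $\hat Y,\hat Y'$ be the fractions of nodes reporting one. For $x_i\ge\mu$, mark each of the first cascade's draws from $x$ that equals $i$ independently with probability $\mu/x_i$, and let $N_i$ count the marks.
> 3. For $x_i\ge\mu$, let $\hat g_i$ be a median of means of $(\hat Y-\hat Y')N_i/\mu$.
> 4. Clip $\hat g$ to $[0,\Gamma]$. Multiply each $x_i$ by $\exp(\sqrt{(\ln n)/P}\,\hat g_i/\Gamma)$, and normalize.
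>
> **Output** $\mathrm{Draw}(x,\ell,2d)$, where $x$ is the vector used in a uniformly random phase.

**Theorem 8.** *Suppose Assumption 2 holds, at most $b$ nodes are colluders, all others are honest, and $n\ge256kb/\varepsilon$. Algorithm 2 satisfies (2), runs in time polynomial in $n$ and $1/\varepsilon$, and uses $O\big((k+b)\varepsilon^{-9}\log^2(n/\varepsilon)\big)$ cascades.*

The proof is in Appendix C. Together, these results locate the threshold.

**Corollary 9.** *Fix a sufficiently small $\varepsilon$. Let $T^*$ be the least number of cascades with which (2) can be guaranteed under Assumption 2, when at most $b$ nodes are colluders and all others are honest.*

*(a) If $b\le\varepsilon k/2$, then $T^*=O(\log n)$.*

*(b) If $b\ge5k$ and $n$ is at least a sufficiently large constant times $k^3b$, then*

$$\Omega\Big(\frac b{\log(2k+2)}\Big)\le T^*\le O(b\log^2n).$$

*Proof.* In case (a), $\alpha\ge1-1/e-\varepsilon/2$, so Corollary 4 applies with accuracy $\varepsilon/2$. The upper bound in (b) is Theorem 8. For the lower bound, Theorem 6 with accuracy $0.1$ limits the expected influence to $0.6\,\mathrm{OPT}$ while $\mathrm{OPT}=\Omega(n)$. This violates (2) for small $\varepsilon$. □

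## VI. Conclusion and Future Work

In an undirected network, self-reported activations suffice to learn any number of seeds, up to a factor $1-1/e$ and an additive error $\varepsilon n$, from logarithmically many cascades. Lone liars do not affect this guarantee relative to the best honest seeds. Colluders have little effect while they are much fewer than the seeds. In large networks, they cost about one cascade each once they are five times as many.

Several questions remain open. We have not located the threshold within the range $\varepsilon k/2<b<5k$, and we do not know whether the exponent $3/4$ or the powers of $\varepsilon$ are optimal. It would also be useful to remove the size condition from Theorem 8. Some form of symmetry is necessary, since an influential node with no incoming edges looks isolated until it is seeded.

## Appendix A: Proof of Theorem 6

Let $T$ be the number of cascades, and put

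$$\rho=\varepsilon/10,\qquad a=1/\rho,\qquad M=\lceil5k/\rho^3\rceil,\qquad s=\lfloor n/(M+2)\rfloor.$$

We take $c_1\le1$, so that $T\le b$, and $c_2$ large enough that $s\ge8k^2b/\rho$.

**The instance.** The network is random and has three parts.

- There are $M$ cliques of $s$ nodes, with edge probability one inside each. Every clique has a designated port node.
- There are $k$ groups of $D$ *candidates*. In each group, independently, one uniformly chosen candidate is *true* and the others are *false*.
- The remaining set $Z$ has at least $s$ nodes. It contains $4k$ *decoys* at uniformly random distinct positions. Its other nodes are isolated.

The true candidates and the decoys are the $5k$ *hubs*. Each hub is joined to each port with edge probability $a/M$. Every candidate receives an independent uniformly random decoy as its *address*. A false candidate has a single edge, of probability $\rho$, to its address. The address of a true candidate is unused. The colluders are the false candidates and the decoys, which number $(D+3)k\le b$.

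The true candidates are honest, so

$$\mathrm{OPT}\ge sM\big(1-(1-a/M)^k\big)\ge(1-\rho)kas\ge\rho^2n/32.\tag{5}$$

Since $5ka^2/M\le\rho$, counting paths shows that a hub reaches at most $a/(1-\rho)$ cliques in expectation. Any other node reaches at most $\rho a/(1-\rho)$. At most $(D+5)k\le\rho kas$ nodes outside the cliques are active in any cascade.

**The reports.** A decoy reports one only when seeded, as an isolated node does. Consider the ideal game in which the decoys cannot be selected and all of $Z$ is isolated. Its selections are independent of the decoy positions. The real game agrees with it unless one of these positions is seeded or output, which has probability at most $4k^2(T+1)/s\le\rho$. We now work in the ideal game.

Call a hub *triggered* if it is a seed or has a present edge to a seeded false candidate. Let $m_t\in\{0,\dots,k\}$ count the triggered hubs. The colluders assign distinct untriggered hubs to the groups, without looking at the edges between hubs and ports. A group receives its true candidate if that candidate is not a seed, and an untriggered decoy otherwise. At least $3k$ such decoys are available.

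Every seeded candidate reports one. Every other candidate reports the activation of the hub assigned to its group. This rule is truthful for true candidates.

The hubs are exchangeable in the graph between hubs and ports, and false candidates relay nothing. The joint law of all reports therefore depends only on $S_t$ and $m_t$. We may assume that the algorithm observes only $m_t$, since it can simulate the reports. We condition on its internal randomness, so that it is deterministic.

**Few false candidates are examined closely.** Let $r_t$ count the decoys that are the address of exactly one seeded false candidate. Define

$$J_i=\sum_{t:\,i\in S_t}\frac1{r_t+1},\qquad\delta=\rho^3/12.$$

Let $\zeta$ be the probability that a uniformly chosen false candidate has $J_i>\delta$. We claim that $\zeta\le\rho$ if $c_1$ is small enough. This is clear for $T=0$.

Fix the true candidates. The algorithm has at most $(k+1)^T$ possible sequences of seed sets. Fix one of them and a set $\mathcal T\subseteq\{1,\dots,T\}$. Let $U_t$ consist of the false candidates in $S_t$ that lie in no $S_{t'}$ with $t'<t$ and $t'\in\mathcal T$. Call $t$ *crowded* if $r_t<|U_t|/4$.

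Reveal the addresses in the disjoint sets $U_t$, $t\in\mathcal T$, in order. Each new address repeats one already revealed within $S_t$ with conditional probability at most $1/4$. Moreover, $r_t$ is at least $|U_t|$ minus twice the number of repetitions. A crowded iteration thus has more than $3|U_t|/8$ repetitions. By Hoeffding's inequality, all $t\in\mathcal T$ are crowded with probability at most $\exp(-\sum_{t\in\mathcal T}|U_t|/32)$.

In the actual run, build $\mathcal T$ by adding each iteration in turn if it is crowded. Put $U=\bigcup_{t\in\mathcal T}U_t$. A union bound over sequences and sets $\mathcal T$ gives

$$\mathbb P(|U|\ge v)\le(2k+2)^Te^{-v/32},\qquad\mathbb E|U|\le32\big(T\ln(2k+2)+1\big).$$

A false candidate outside $U$ is seeded only in uncrowded iterations, and belongs to $U_t$ in each of them. The values $J_i$ of these candidates therefore sum to at most $4T$. There are $(D-1)k\ge b/6$ false candidates, so

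$$\zeta\le\frac6b\Big(\mathbb E|U|+\frac{4T}\delta\Big).$$

This proves the claim.

**Exchanging two candidates.** Fix all addresses, two distinct candidates $i,j$ in one group, and the true candidates of the other groups. Let $\mathbb P_i$ and $\mathbb P_j$ be the laws when $i$ or $j$ is true.

Let $r'_t$ count the decoys counted by $r_t$ that are not the address of $i$ or $j$. This is the same function of $S_t$ under both laws, and $r'_t\ge r_t-2$. Under both laws, $m_t$ is a $\mathrm{Bin}(r'_t,\rho)$ variable plus an independent remainder. The remainders can be coupled to differ by at most one, and to agree if neither $i$ nor $j$ is seeded.

Write $d_H^2(F,F')=1-\sum_v\sqrt{F(v)F'(v)}$. Let $F=\mathrm{Bin}(r,\rho)$, and let $F'$ be its shift by one. Then $\bar F=(1-\rho)F+\rho F'$ is $\mathrm{Bin}(r+1,\rho)$, and

$$\frac{F'(v)-F(v)}{\bar F(v)}=\frac{v-(r+1)\rho}{(r+1)\rho(1-\rho)}.$$

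It follows that

$$d_H^2(F,F')\le\frac12\sum_v\frac{(F'(v)-F(v))^2}{\bar F(v)}=\frac1{2(r+1)\rho(1-\rho)}\le\frac3{\rho(r+3)}.\tag{6}$$

For each of $i$ and $j$, accumulate $1/(r'_t+3)$ over the iterations that seed it. These sums are at most $J_i$ and $J_j$. Stop just before observing an iteration that would take either sum above $\delta$.

By (6) and joint convexity, the conditional values of $d_H^2$ sum to at most $6\delta/\rho$ along every stopped history. Backward induction, using $(1-v)(1-v')\ge1-v-v'$, gives the same bound for the stopped transcripts. Their total variation distance is at most $\sqrt{12\delta/\rho}=\rho$.

Let $\mathcal A$ be the event that the sum for $i$ causes a stop, or that there is no stop and $i\in\hat S$. Then

$$\{i\in\hat S\}\subseteq\mathcal A\cup\{J_j>\delta\},\qquad\mathcal A\subseteq\{i\in\hat S\}\cup\{J_i>\delta\}.$$

Hence

$$\mathbb P_i(i\in\hat S)\le\mathbb P_j(i\in\hat S)+\mathbb P_j(J_i>\delta)+\mathbb P_i(J_j>\delta)+\rho.$$

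Let $\pi_1$ and $\pi_0$ be the probabilities that a uniformly chosen true or false candidate is output. Averaging over everything that was fixed gives $\pi_1\le\pi_0+2\zeta+\rho$. The budget gives $\pi_1+(D-1)\pi_0\le1$. Thus $\pi_1\le1/D+3\rho$.

**Conclusion.** Return to the real game. We add the contributions of seeds other than hubs, of nodes outside the cliques, and of the event that a decoy is selected. By (5), the expected influence averaged over instances is at most

$$\frac{kas}{1-\rho}(\pi_1+3\rho)\le\frac{1/D+6\rho}{(1-\rho)^2}\,(1-\rho)kas\le\Big(\frac1D+\varepsilon\Big)\mathrm{OPT}.$$

The last inequality holds for every instance, and some instance does no better than the average. □

## Appendix B: Proof of Lemma 7

We use two facts about independent bond percolation on a finite undirected graph.

- Two decreasing functions of the edges are nonnegatively correlated [18].
- Given that $v$ and $v'$ lie in different components, an increasing function of $C_v$ and an increasing function of $C_{v'}$ are nonpositively correlated [19].

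Put $h(C)=\ell x(C)+ju(C)$ and $f_v=e^{-h(C_v)}$, and let

$$W=\frac1n\sum_vf_v=\sum_Cu(C)e^{-h(C)}.$$

We first show that $\operatorname{Cov}(f_v,W)\le1.01/j$ for every $v$.

Explore $C_v$ one edge at a time. Each step examines a new edge, of probability $p$, from the nodes reached so far to an unreached node $v'$. Let $Q^0,Q^1$ be the conditional means of $f_v$ given the exploration so far and the absence or presence of this edge. Define $W^0,W^1$ likewise. The full exploration determines $f_v$, so orthogonality of martingale increments gives

$$\operatorname{Cov}(f_v,W)=\mathbb E\sum_{\text{steps}}p(1-p)(Q^0-Q^1)(W^0-W^1).\tag{7}$$

Fix a step, and let $\mathbb E^0$ refer to the conditional law with the edge absent. This is again a product measure. Let $\mathcal D$ be the event $C_v\ne C_{v'}$, and write $\beta=h(C_v)$ and $\beta'=h(C_{v'})$. Adding the edge merges these components on $\mathcal D$ and changes nothing otherwise. The second fact, followed by the first, gives

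$$Q^0-Q^1=\mathbb E^0[e^{-\beta}(1-e^{-\beta'});\mathcal D]\ge Q^0\,\mathbb E^0[1-e^{-\beta'};\mathcal D].$$

Using $u\le h/j$, $\beta e^{-\beta}\le1/e$ and $\beta'e^{-\beta'}\le1-e^{-\beta'}$, we obtain

$$\begin{aligned}W^0-W^1&=\mathbb E^0\big[u(C_v)e^{-\beta}(1-e^{-\beta'})+u(C_{v'})e^{-\beta'}(1-e^{-\beta});\mathcal D\big]\\&\le\frac{1+1/e}j\,\mathbb E^0[1-e^{-\beta'};\mathcal D]\le\frac{1+1/e}j\cdot\frac{Q^0-Q^1}{Q^0}.\end{aligned}\tag{8}$$

Let $\phi(y)=y\ln y$. Since $\phi''\ge1/Q^0$ on $[Q^1,Q^0]$, the step increases the expected value of $\phi$ at the conditional mean of $f_v$ by at least $p(1-p)(Q^0-Q^1)^2/(2Q^0)$. These increases total $\mathbb E\phi(f_v)-\phi(\mathbb Ef_v)\le1/e$. By (7) and (8),

$$\operatorname{Cov}(f_v,W)\le\frac{2(1+1/e)}{ej}\le\frac{1.01}j.$$

Averaging over $v$ gives $\operatorname{Var}(W)\le1.01/j$.

Now condition on the graph $G$. The seeds miss a component $C$ with probability $(1-x(C))^\ell(1-u(C))^j$. These events are pairwise nonpositively correlated, because $1-y-y'\le(1-y)(1-y')$. Hence

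$$\operatorname{Var}(Y\mid G)\le\sum_Cu(C)^2e^{-ju(C)}\le\frac1{ej}.$$

For $y\in[0,1]$ and integers $m\ge1$, we have $0\le e^{-my}-(1-y)^m\le1/m$. Since $\ell\ge j$, it follows that $|\mathbb E[Y\mid G]-(1-W)|\le2/j$. Therefore

$$\operatorname{Var}(Y)\le\frac1{ej}+\Big(\sqrt{1.01/j}+\frac2j\Big)^2\le\frac{10}j.\qquad□$$

## Appendix C: Proof of Theorem 8

Let $\Phi$ be the expectation of the surrogate in Definition 1, with the parameters of Algorithm 2. Fix a phase and write $g=\nabla\Phi(x)$. Then $0\le g_i\le\ell/(d+1)\le\Gamma$. Call $i$ *heavy* if $x_i\ge\mu$, and *light* otherwise.

**Light honest nodes.** The calculation in Lemma 1 shows that step 1 is unbiased for these nodes. By Hoeffding's inequality, $O(\varepsilon^{-4}\log(n/\varepsilon))$ repetitions give $|\hat g_i-g_i|\le\varepsilon/8$, except with probability $\varepsilon/(4nP)$.

**Heavy nodes.** Let $Y,Y'$ be the true active fractions in a trial of step 2. Each of the $\ell$ draws is a marked copy of $i$ with probability $\mu$. Thus

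$$\begin{aligned}\mathbb E[(Y-Y')N_i/\mu]&=\ell\big(\mathbb E[Y\mid\text{the first draw is }i]-\mathbb E[Y']\big)\\&=\ell\,\mathbb E\big[u(C_i)z_{C_i}^j(1-x(C_i))^{\ell-1}\big]=g_i.\end{aligned}$$

To bound the second moment, fix $j$ and note that $j\le\ell$. By Lemma 7, $\operatorname{Var}(Y)\le20/(j+1)$, which is trivial for $j=0$.

Consider adding or removing one seed that is independent of the graph and of the uniform draws. This matters only if the uniform draws miss its component. The change in the active fraction therefore has second moment at most

$$\max_{y\in[0,1]}y^2(1-y)^j\le\frac1{j+1}.$$

Forcing one or two draws to equal $i$ takes at most three such changes. Passing from $\ell$ draws to $\ell-1$ takes one. By the triangle inequality in $L^2$, conditionally on one or two specified draws being $i$,

$$\mathbb E[(Y-Y')^2]\le\frac{(4+2\sqrt{20})^2}{j+1}\le\frac{169}{d+1}.$$

Expanding $N_i^2$ over pairs of draws and using $\ell\mu\le1$ gives

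$$\mathbb E\big[((Y-Y')N_i/\mu)^2\big]\le\frac{\ell\mu+\ell^2\mu^2}{\mu^2}\cdot\frac{169}{d+1}\le\frac{338\,\Gamma}\mu.$$

Use blocks of $O(\Gamma/(\mu\varepsilon^2))=O((k+b)\varepsilon^{-5})$ trials. By Chebyshev's inequality, the block mean of $(Y-Y')N_i/\mu$ is within $\varepsilon/16$ of $g_i$ with probability at least $7/8$. By Markov's inequality, the block mean of $N_i/\mu$ is at most $8\ell$ with probability at least $7/8$.

The colluders change each reported fraction by at most $b/n$. When both events hold, they therefore move the block mean by at most $16kb/n\le\varepsilon/16$. The two events do not involve the reports and are independent across blocks. The median of $O(\log(n/\varepsilon))$ blocks thus satisfies $|\hat g_i-g_i|\le\varepsilon/8$, except with probability $\varepsilon/(4nP)$. This holds whether or not $i$ is honest.

**Optimization.** With probability at least $1-\varepsilon/4$, all these estimates are accurate in all phases. Clipping preserves their accuracy. The only uncontrolled coordinates are light colluders, whose total weight is at most $b\mu$.

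Let $x^*$ be uniform on an optimal honest set. In every phase,

$$\Phi(x^*)-\Phi(x)\le\langle g,x^*-x\rangle\le\langle\hat g,x^*-x\rangle+\frac\varepsilon4+b\mu\Gamma\le\langle\hat g,x^*-x\rangle+\frac{3\varepsilon}8.$$

For any gains in $[0,\Gamma]$, the exponential weights update of step 4 has total regret at most $2\Gamma\sqrt{P\ln n}\le\varepsilon P/8$ [15]. The average of $\Phi(x)$ over the phases is therefore at least $\Phi(x^*)-\varepsilon/2$.

Lemma 2(a) with $\lambda'=1/k$ gives $\Phi(x^*)\ge(1-1/e)\mathrm{OPT}/n-\varepsilon/4$. The event that some estimate fails costs at most another $\varepsilon/4$ in expectation. Lemma 2(b) now gives (2).

There are $P=O(\varepsilon^{-4}\log n)$ phases, each using $O((k+b)\varepsilon^{-5}\log(n/\varepsilon))$ cascades of at most $k$ seeds. Every step takes polynomial time. □
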